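\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\VD}{\mathbb{V}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Short Proof of Individual Security\\ for Linear NU-HUNCC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main achievability theorem for NU-HUNCC, the hybrid cryptosystem of Tarnopolsky and Cohen for non-uniform messages. In this scheme, $\ell$ independent messages from a binary memoryless source are compressed with a secret seed and mixed by a linear individually secure code, that is, an invertible matrix meeting a rank condition. The theorem states that, if $\ell$ does not grow too fast with the blocklength, the receiver decodes reliably while $w$ links reveal almost nothing about any $\ell-w$ messages. Our proof treats $w$ of the other messages as a one-time pad on the observed links. It needs no secrecy theorem for uniform messages and no polar coding theorem. Beyond basic properties of entropy, it uses only Pinsker's inequality. Combined with a hybrid argument, the same estimate gives individual semantic security under chosen ciphertext attack (ISS-CCA1), provided that the other links and the seed are encrypted by an SS-CCA1 cryptosystem and the leakage bound is negligible in the security parameter.
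\end{abstract}

\section{Introduction}\label{sec:intro}

We study how Alice can send several non-uniform messages to Bob over parallel noiseless links while keeping each of them confidential. Two eavesdroppers are of interest. IT-Eve is computationally unbounded and sees some of the links. Crypto-Eve runs in polynomial time and sees all of them. Tarnopolsky and Cohen \cite{TC} proposed a scheme for this problem, the non-uniform hybrid universal network coding cryptosystem (NU-HUNCC). Our aim is to simplify its analysis.

Shannon's one-time pad \cite{Shannon} hides a message behind an independent uniform key. The wiretap codes of Wyner \cite{Wyner}, and of Ozarow and Wyner \cite{OW}, use the sender's private randomness instead, at a cost in rate. Carleial and Hellman \cite{CH} observed that messages can serve as randomness for one another if each has to be protected only on its own. This is now called \emph{individual security} (IS). Cohen et al.\ developed IS codes for networks \cite{SMSM} and combined them with post-quantum encryption of a few links \cite{HUNCC,Partial}. These constructions assume uniform messages.

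NU-HUNCC removes that assumption by first applying the seeded polar source code of Chou et al.\ \cite{Chou}. Its main theorem \cite[Theorem~1]{TC} gives reliability and IS with a linear mixing code.\footnote{Theorem and section numbers of \cite{TC} refer to the arXiv version.} The only proof we know, that of \cite{TC}, follows the method of \cite[Sec.~IV-C]{Chou}. It compares the scheme with a second system driven by uniform messages, imports the secrecy of that system from \cite{SMSM}, and imports reliability from polar coding theory.

The ideas closest to ours come from all-or-nothing transforms. D'Arco, Nasr Esfahani and Stinson \cite[Lemma~2.1, Theorem~2.2]{DES} characterized linear transforms by invertible submatrices and constructed them from Cauchy matrices. Gu et al.\ \cite[Theorem~10, Lemma~11]{Gu} used the bijection between the observed outputs and the unprotected inputs to bound the average leakage for independent non-uniform inputs. We apply the same bijection to each value of the protected messages, as the definition in \cite{TC} requires. Non-uniform messages are also treated in \cite{MH}, and the protection of individual symbols by MDS codes in \cite{Calmon}. The chain-rule estimate for the source code \cite{Chou,CBA}, the analysis of a decoder through its first error \cite{Arikan}, and the hybrid argument \cite{GM} are standard. Our contribution is to show that these elementary steps suffice.

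\subsection{Main Contributions}

1) Against IT-Eve, we prove \cite[Theorem~1]{TC} over its whole range of parameters. As there, the messages are independent and the seed is secret. Reliability takes one pointwise inequality, and secrecy takes one change of variables. The leakage bound is at most that of \cite{TC}. Our error bound vanishes under the same hypothesis on $\ell$. It is larger, by a factor of at most the blocklength $n$, than the explicit value quoted after that theorem. We recover that value by dividing the threshold of the source code by $n$ (Remark~\ref{rem:constants}).

2) Against Crypto-Eve, we deduce the ISS-CCA1 theorem \cite[Theorem~5]{TC} from the same estimate, for the whole transmission at once. Like the original proof, ours needs an SS-CCA1 cryptosystem and a non-uniformity term that is negligible in the security parameter.

3) We state explicitly the rank condition that makes a linear code IS. Cauchy matrices meet it over every field allowed in \cite{TC}. The maximum rank distance (MRD) coset construction described there always meets it for the messages that select the coset, but need not meet it for other sets. When it fails, and a compressed message has at least one unpadded symbol, the scheme does leak.

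Secs.~\ref{sec:model}--\ref{sec:scheme} describe the model, the definitions and the scheme. Sec.~\ref{sec:results} states the two theorems, which are proved in Secs.~\ref{sec:it} and~\ref{sec:crypto}. Sec.~\ref{sec:conclusions} concludes. Appendix~\ref{app:rank}, which the proofs do not use, shows that the rank condition is necessary.

\section{System Model}\label{sec:model}

Alice and Bob are joined by $\ell$ noiseless links, indexed by $\cL=\{1,\dots,\ell\}$. Alice holds independent messages $V_1,\dots,V_\ell$. Each consists of $n$ bits from a discrete memoryless source (DMS) with entropy $H(V)$ per bit. For $\cK\subseteq\cL$, we write $V_\cK=(V_i)_{i\in\cK}$ and $\cK^c=\cL\setminus\cK$. Bob sees all the links and outputs an estimate $\hat V_\cL$. IT-Eve sees the contents $Z_\cW$ of a set $\cW$ of $w<\ell$ links. Crypto-Eve sees every link.

Logarithms are to base $2$, and $\VD(p,q)=\sum_x|p(x)-q(x)|$ is the variational distance. The uniform distribution is denoted by $u$. Pinsker's inequality \cite[Lemma~11.6.1]{CT} states that $\VD(p,q)^2\le(2\ln2)\,\mathbb{D}(p\|q)$. For a random string $Y$ of $t$ bits, $\mathbb{D}(p_Y\|u)=t-H(Y)$, and so
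\begin{equation}\label{eq:pinsker}
\VD(p_Y,u)\le\sqrt{2\,(t-H(Y))}.
\end{equation}

\section{Security Definitions}\label{sec:definitions}

\subsection{Security against IT-Eve}

\begin{definition}[$k_s$-IS \cite{TC}]\label{def:is}
A sequence of schemes, indexed by $n$, is $k_s$-IS if both
\begin{align*}
\epsilon_e&=\Prb(\hat V_\cL\ne V_\cL),\\
\epsilon_s&=\max_{\cK,\cW,v}\ \VD\big(p_{Z_\cW|V_\cK=v},\,p_{Z_\cW}\big)
\end{align*}
tend to zero. The maximum is over $|\cK|\le k_s$, $|\cW|=w$, and all values $v$ of $V_\cK$.
\end{definition}

\subsection{Security against Crypto-Eve}

Let $\lambda$ be the security parameter. \emph{Efficient} means polynomial time in $\lambda$, and \emph{negligible} means eventually smaller than every inverse polynomial in $\lambda$. In a CCA1 game \cite{BDPR}, an efficient adversary is given the public key and may query a decryption oracle until the challenge arrives.

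In the indistinguishability game (IND-CCA1), the adversary names two plaintext blocks, receives the encryption of one of them, and outputs a bit. Its advantage is the absolute difference between its probabilities of outputting $1$ in the two cases. Semantic security (SS-CCA1) says that a ciphertext gives only negligible help in guessing a function of the plaintext. Applied to the uniform distribution on two plaintexts and the identity function, it makes every IND-CCA1 advantage negligible. We use only this consequence.

\begin{definition}[ISS-CCA1]\label{def:iss}
After her decryption queries, Crypto-Eve names a set $\cK$ with $|\cK|\le k_s$, an efficiently samplable distribution for $V_\cK$, and an efficient function $f$. The other messages are drawn independently from the DMS. She receives the entire transmission and outputs $\sigma$. Her advantage is
\[
\Prb(\sigma=f(V_\cK))-\mathbb{E}[p_{\max}],
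\]
where $p_{\max}$ is the probability of the most likely value of $f(V_\cK)$ given her choices. The scheme is ISS-CCA1 if this advantage is at most negligible for every efficient Crypto-Eve.
\end{definition}

In \cite[Definition~4]{TC}, the target is a single message. Drawing the other messages from the source is also the convention of the proof in \cite[Sec.~X]{TC}. Remark~\ref{rem:variants} covers variants of the game.

\section{Background}\label{sec:background}

\subsection{Source Code}

We describe the code of \cite{Chou} for one message. Let $n$ be a power of two, and let $A=(A_1,\dots,A_n)$ be the polar transform of the message. We use only the fact that this transform is a bijection of $\F_2^n$. Put $h_j=H(A_j|A^{j-1})$, where $A^{j-1}=(A_1,\dots,A_{j-1})$. For a threshold $0<\delta\le\frac12$, define
\[
\cH=\{j:h_j>1-\delta\},\qquad \cU=\{j:h_j<\delta\},
\]
and let $\cJ$ contain the remaining indices. In \cite{TC}, $\delta=2^{-n^\beta}$.

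\underline{\emph{Encoding:}} Given an independent uniform seed $U$ of $d\ge|\cJ|$ bits, the compressed message is
\[
M=\big(A[\cH],\ (A[\cJ],0,\dots,0)\oplus U\big).
\]
It has $\tilde n=|\cH|+d$ bits and is read as a row of symbols of $\F_{2^\mu}$. If $\mu$ does not divide $\tilde n$, we complete the last symbol with fresh uniform bits, which Bob discards. (This detail is left unspecified in \cite{TC}.) We write $\bar n$ for the final length of $M$ in bits.

\underline{\emph{Decoding:}} From $M$ and $U$, Bob knows $A_j$ for all $j\notin\cU$. He fills in the other bits in increasing order of $j$, each time choosing a most likely value of $A_j$ given his estimate of $A^{j-1}$. This is successive cancellation decoding. He then inverts the transform.

\subsection{Channel Code}

An invertible matrix $G\in\F_{2^\mu}^{\ell\times\ell}$ mixes the rows $M_1,\dots,M_\ell$ into the rows $X_j=\sum_iG_{ij}M_i$. Let $G[\cT,\cW]$ be the submatrix with rows in $\cT$ and columns in $\cW$.

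\begin{definition}[Linear IS code]\label{def:code}
An invertible matrix $G$ \emph{hides} $\cK$ from $\cW$ if $G[\cK^c,\cW]$ has rank $|\cW|$. It is a \emph{linear $k_s$-IS code} if it hides every set of at most $k_s$ messages from every set of $w$ links.
\end{definition}

This is equivalent to perfect $k_s$-IS for uniform messages (Appendix~\ref{app:rank}), which is the property of the code that \cite[Sec.~VIII-B]{TC} invokes. It is therefore not an additional assumption. The following two constructions are well known.

\begin{lemma}\label{lem:codes}
Let $k_s\le\ell-w$.
\begin{enumerate}
\item If $2^\mu\ge2\ell$, and in particular if $\mu\ge\ell$, there is a linear $k_s$-IS code over $\F_{2^\mu}$.
\item Suppose that $G$ is invertible, $\mu\ge\ell$, $|\cK|=k_s$, and the rows of $G$ outside $\cK$ generate an MRD code, as in \cite{TC}. Then $G$ hides $\cK$ from every set of $w$ links.
\end{enumerate}
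\end{lemma}

\begin{proof}
1) As in \cite{DES}, take $2\ell$ distinct elements $a_i,b_j$ and put $G_{ij}=1/(a_i-b_j)$. Suppose that $\sum_{i\in\cT}x_i/(a_i-y)$ vanishes at $|\cT|$ of the points $y=b_j$. Its numerator has degree less than $|\cT|$, so it is identically zero. Evaluating the numerator at $a_i$ gives $x_i=0$. Hence every square submatrix of $G$ is invertible, which suffices because $|\cK^c|\ge w$.

2) Every nonzero codeword has rank over $\F_2$, and hence Hamming weight, greater than $k_s$. So any $\ell-k_s\ge w$ columns of the generator matrix $G[\cK^c,\cL]$ are independent.
\end{proof}

\section{The NU-HUNCC Scheme}\label{sec:scheme}

Alice compresses each $V_i$ into $M_i$, using independent seeds, and sends $X_j$ on link $j$. Bob inverts $G$ and runs the source decoder on each row.

Against IT-Eve, nothing is encrypted, and the seeds are shared secretly between Alice and Bob. Thus $Z_\cW=X_\cW$.

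Against Crypto-Eve, a fixed set $\cW$ of $w$ links is left in the clear. The other $\ell-w$ rows of $X$ and all the seeds are cut, in any fixed way, into $N$ plaintext blocks. Each block is encrypted under Bob's public key with fresh randomness. Bob decrypts before decoding.

\section{Main Analytical Results}\label{sec:results}

We begin with IT-Eve. The last paragraph of the following theorem is \cite[Theorem~1]{TC}.

\begin{theorem}\label{thm:it}
Consider NU-HUNCC with $\ell$ independent messages from a binary DMS, secret seeds of $d\ge|\cJ|$ bits each, and an invertible matrix $G$. Then
\begin{equation}\label{eq:error}
\Prb(\hat V_\cL\ne V_\cL)\le\ell\sum_{j\in\cU}h_j\le\ell n\delta .
\end{equation}
If $G$ hides $\cK$ from a set $\cW$ of $w$ links, then for every $v$,
\begin{equation}\label{eq:leak}
\VD\big(p_{Z_\cW|V_\cK=v},\,p_{Z_\cW}\big)\le2\sqrt{2w|\cH|\delta}.
\end{equation}

In particular, fix the DMS and $0<\beta<\frac12$, and let $\delta=2^{-n^\beta}$ and $\ell=o(2^{n^\beta}/\tilde n)$. For all $k_s\le\ell-w$ and $\mu\ge\ell$, linear $k_s$-IS codes over $\F_{2^\mu}$ exist, and NU-HUNCC is $k_s$-IS with any of them.
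\end{theorem}

\emph{Proof:} See Sec.~\ref{sec:it}. The value $\beta=0$, formally allowed in \cite{TC}, is omitted because the hypothesis on $\ell$ cannot then hold.

\begin{remark}\label{rem:constants}
After their theorem, the authors of \cite{TC} quote the values $\epsilon_s=2\sqrt{2\ell\tilde n2^{-n^\beta}}$ and $\epsilon_e=\ell2^{-n^\beta}$. At $\delta=2^{-n^\beta}$, \eqref{eq:leak} improves on the first, while \eqref{eq:error} gives the second only up to a factor $n$. At $\delta=2^{-n^\beta}/n$, our bounds give both values for every $n$. For any $\beta'\in(\beta,\frac12)$ and large $n$, this threshold exceeds $2^{-n^{\beta'}}$. The seed and the compressed messages then need be no longer than those of \cite{TC} with parameter $\beta'$.
\end{remark}

We now turn to Crypto-Eve.

\begin{theorem}\label{thm:crypto}
Consider NU-HUNCC with a linear $k_s$-IS code, $k_s\ge1$, in which $\ell-w$ links and the seeds are encrypted. Assume that all lengths are polynomial in $\lambda$. The advantage of any efficient Crypto-Eve is at most
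\[
N\epsilon+\sqrt{w|\cH|\delta/2},
\]
where $\epsilon$ is the advantage of an efficient IND-CCA1 adversary against the cryptosystem. Hence NU-HUNCC is ISS-CCA1 if the cryptosystem is SS-CCA1 and $w|\cH|\delta$ is negligible in $\lambda$.
\end{theorem}

\emph{Proof:} See Sec.~\ref{sec:crypto}.

\begin{remark}
The proof in \cite[Sec.~X]{TC} needs the term $\mu w2^{-n^\beta/2}$ to be negligible. This implies our condition. Indeed, for $\delta=2^{-n^\beta}$ we have $w|\cH|\delta\le(w2^{-n^\beta/2})(n2^{-n^\beta/2})$, and the last factor is bounded for fixed $\beta>0$.
\end{remark}

\subsection{Discussion}

The leakage proof in \cite[Sec.~VIII]{TC} splits the distance into three terms through the system with uniform messages. Two terms are bounded by separate data-processing computations. The third uses the secrecy theorem of \cite{SMSM} and a conversion from mutual information to distance. A further computation transfers the result from compressed messages to source messages. All these steps are replaced by the identity \eqref{eq:pad} below, and only the entropy estimate and Pinsker's inequality remain.

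The error bound for polar codes is not needed either, since reliability follows from the definition of $\cU$. Polarization is what makes the seed short and the rate high, but those are separate statements from the two theorems.

Against Crypto-Eve, \cite[Sec.~X]{TC} works one column at a time. It counts the surviving codewords in two cosets, bounds their probabilities through binary entropy inequalities and binomial expansions, and treats padded columns and other encryption orders separately. Replacing the plaintexts by zeros first makes these steps unnecessary.

\section{Individual Security against IT-Eve\\ (Proof of Theorem~\ref{thm:it})}\label{sec:it}

\subsection{Reliability}

Since $G$ is invertible, Bob recovers every $M_i$. Consider one message, and let $p(A_j|A^{j-1})$ be the conditional probability of the true bit given the true prefix. If the decoder fails, its first wrong index $j$ lies in $\cU$. At that index it holds the correct prefix and chooses the other bit, so $p(A_j|A^{j-1})\le\frac12$. Therefore
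\[
\mathbf{1}\{\text{the decoder fails}\}\le\sum_{j\in\cU}\log\frac{1}{p(A_j|A^{j-1})},
\]
because all the terms are nonnegative. The expectation of the right side is $\sum_{j\in\cU}h_j\le n\delta$. Summing over the $\ell$ messages proves \eqref{eq:error}.

\subsection{Information Leakage}

The bits of a compressed message $M$ that follow $A[\cH]$ are uniform and independent of $A[\cH]$. Hence
\begin{equation}\label{eq:entropy}
\begin{split}
\bar n-H(M)&=|\cH|-H(A[\cH])\\
&\le\sum_{j\in\cH}(1-h_j)\le|\cH|\delta,
\end{split}
\end{equation}
by the chain rule and because conditioning reduces entropy.

Since $G$ hides $\cK$ from $\cW$, there is a set $\cT\subseteq\cK^c$ of size $w$ such that $G[\cT,\cW]$ is invertible. IT-Eve observes
\begin{equation}\label{eq:pad}
X_\cW=G[\cT,\cW]^{\top}M_\cT+G[\cT^c,\cW]^{\top}M_{\cT^c}.
\end{equation}
Condition on any value $r$ of $R=(V_{\cT^c},M_{\cT^c})$. The second term becomes a constant, and $M_\cT$ keeps its distribution because it is independent of $R$. Thus $X_\cW$ is the image of $M_\cT$ under a permutation of $\{0,1\}^{w\bar n}$, and
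\begin{equation}\label{eq:key}
\VD(p_{X_\cW|R=r},u)\overset{(a)}{=}\VD(p_{M_\cT},u)\overset{(b)}{\le}\sqrt{2w|\cH|\delta}\triangleq\eta.
\end{equation}
Here (a) holds because a permutation preserves $u$, and (b) follows from \eqref{eq:pinsker} and \eqref{eq:entropy}, since the $w$ rows of $M_\cT$ are independent.

As $V_\cK$ is part of $R$, both $p_{X_\cW|V_\cK=v}$ and $p_{X_\cW}$ are mixtures of the distributions $p_{X_\cW|R=r}$. Each is therefore within $\eta$ of $u$, so they are within $2\eta$ of each other. This proves \eqref{eq:leak}.

\subsection{Choice of Parameters}

The codes exist by Lemma~\ref{lem:codes}. The hypothesis on $\ell$ says that $\ell\tilde n\delta\to0$, so $\epsilon_s\to0$ by \eqref{eq:leak}. If $H(V)=0$, every $h_j$ is zero and $\epsilon_e=0$. Otherwise, $nH(V)=\sum_jh_j\le\tilde n+n\delta$ and $\delta\to0$ give $n=O(\tilde n)$. Then $\epsilon_e=O(\ell\tilde n\delta)\to0$ by \eqref{eq:error}. \qed

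\section{Partial Encryption against Crypto-Eve\\ (Proof of Theorem~\ref{thm:crypto})}\label{sec:crypto}

For $0\le t\le N$, let $q_t$ be the probability that Crypto-Eve guesses correctly when the first $t$ plaintext blocks are replaced by zeros before encryption. The real game is $t=0$.

Consider the following IND-CCA1 adversary. It runs Crypto-Eve, forwards her queries to its own oracle, and samples the messages and seeds itself. It picks $t$ uniformly from $\{1,\dots,N\}$ and names block $t$ and the zero block as its two plaintexts. It places the challenge at position $t$, encryptions of zeros before it, and encryptions of the true blocks after it. It hands these and $X_\cW$ to Crypto-Eve, and outputs $1$ if she is correct. Its advantage is
\[
\epsilon=\Big|\frac1N\sum_{t=1}^N(q_{t-1}-q_t)\Big|=\frac{|q_0-q_N|}{N}.
\]

It remains to bound $q_N$. Condition on the keys and on Crypto-Eve's choices before the challenge, and take $\cT$ and $R$ as in Sec.~\ref{sec:it}. The messages in $\cT$ come from the DMS, so \eqref{eq:key} applies. All the ciphertexts now encrypt zeros and are independent of the messages and seeds. By \eqref{eq:key}, replacing $X_\cW$ by an independent uniform string changes her success probability by at most $\eta/2$. After this replacement her view is independent of $V_\cK$, so she succeeds with probability at most $p_{\max}$. Averaging gives
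\[
q_0\le q_N+N\epsilon\le\mathbb{E}[p_{\max}]+\eta/2+N\epsilon,
\]
which is the claimed bound. \qed

\begin{remark}\label{rem:variants}
The same proof covers the following variants.
\begin{enumerate}
\item The reduction runs Crypto-Eve once, without rewinding. She may therefore be quantum if the cryptosystem is secure against quantum adversaries.
\item She may prescribe the compressed rows $M_\cK$ and guess a function of them, since \eqref{eq:key} holds for every value of these rows. This includes the single-symbol game of \cite[Sec.~X]{TC}.
\item In \cite[Definitions~3 and~4]{TC}, the message distribution is named before the queries. For that order, the reduction names its two plaintexts as soon as Crypto-Eve has named the distribution.
\item Efficiency of $f$ is used only to check her answer. If all messages follow the DMS and the cryptosystem is secure against adversaries with advice, $f$ may be any fixed function of a single message. Fix the messages by averaging, and give them and the $\ell$ values $f(V_i)$ to the reduction as advice.
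\end{enumerate}
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

Both security theorems for linear NU-HUNCC follow from \eqref{eq:key}: once the other messages are fixed, the observed links are exactly as close to uniform as $w$ compressed messages. The proof works over any binary extension field with at least $2\ell$ elements, whereas \cite{TC} asks for $2^\ell$. We have not treated the non-linear code, the converse, or the rate analysis of \cite{TC}. Independence of the messages is essential to our derivation of \eqref{eq:key}, and it would be useful to have an equally short argument for correlated sources.

\appendices
\section{Necessity of the Rank Condition}\label{app:rank}

Suppose that an invertible $G$ does not hide $\cK$ from $\cW$. Then $G[\cK^c,\cW]\,x=0$ for some $x\ne0$. The vector $y=G[\cK,\cW]\,x$ is nonzero because $G$ is invertible. IT-Eve can compute the row
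\[
\sum_{j\in\cW}x_jX_j=\sum_{i\in\cK}y_iM_i .
\]
Let $S$ be its first symbol.

If the $M_i$ are independent and uniform, $S$ is a nonconstant function of $X_\cW$ and also of $M_\cK$, so these two are dependent. Conversely, when $G$ hides $\cK$ from $\cW$, \eqref{eq:pad} shows that they are independent. Thus Definition~\ref{def:code} is equivalent to perfect $k_s$-IS for uniform messages.

Now consider NU-HUNCC with $|\cH|\ge\mu$. The first symbol of $M_i$ is a nonconstant function of $V_i$ alone. As the messages are independent and $y\ne0$, $S$ is a nonconstant function of $V_\cK$. Choose $s$ with $0<\Prb(S=s)\le\frac12$, and a value $v$ of $V_\cK$ that produces $s$. The event $S=s$ is determined by $Z_\cW$ and is certain given $V_\cK=v$. Hence
\[
\VD\big(p_{Z_\cW|V_\cK=v},\,p_{Z_\cW}\big)\ge2\big(1-\Prb(S=s)\big)\ge1 .
\]

Finally, an MRD coset code need not hide sets other than the one that selects the coset. Take $\ell=\mu=3$, $w=1$, $k_s=2$, $\alpha\in\F_8\setminus\F_2$, and
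\[
G=\begin{bmatrix}\alpha&1&0\\0&\alpha&1\\1&\alpha&\alpha^2\end{bmatrix}.
\]
The last row generates an MRD code, the first two rows span its dual, and $\det G=(\alpha^2+\alpha+1)^2\ne0$. However, $X_1=\alpha M_1+M_3$, so $G$ does not hide $\{1,3\}$ from link~$1$. A guarantee for every set of $k_s$ messages therefore requires ``linear IS code'' to be read as in Definition~\ref{def:code}.

\end{document}
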